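\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\title{Deep ReLU Networks:\\ Minimax Robustness Ends at Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a linear model, stochastic gradient descent (SGD) keeps the energy of its prediction errors below the energy of the noise plus the squared norm of the weights, whatever the data. It has been proposed that this minimax ($H^\infty$) property also underlies the success of stochastic gradient and mirror descent in deep learning. We determine the depth up to which \emph{any} algorithm can have a guarantee of this kind. For unit-norm ReLU networks of depth $L$ in high dimension, the minimax excess of error energy over noise energy in $T$ steps is $T^{o(1)}$ if and only if $L/\log T\to0$. It is $T^{1-o(1)}$, the same exponent as for an algorithm that ignores the data, if and only if $L/\log T\to\infty$. In particular, for every $\epsilon>0$, networks of logarithmic depth and polynomial size force an error energy of $T^{1-\epsilon}$ on noiseless data. The hard network is explicit. It is convex and $1$-Lipschitz in its weights and obeys the Rademacher bound of a linear model, so that on i.i.d.\ inputs the interpolating solution closest to the initialization has error energy $O(\log^4T)$. Minimax robustness and generalization by implicit regularization, which go together for linear models, therefore separate in deep ones.
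\end{abstract}

\section{Introduction}

Why do the algorithms that train over-parameterized models find solutions that predict well? For linear models there are two answers. The first is robustness. SGD is $H^\infty$-optimal: on every data sequence, its prediction errors have no more energy than the disturbances that cause them \citep{hsk94,hsk96}. The $p$-norm algorithms have a similar property \citep{kwh06}. The second is implicit regularization: SGD converges to the interpolating solution of least norm, and such solutions generalize. \citet{ah19} derived both properties from one identity, extended the identity to stochastic mirror descent (SMD) on nonlinear models, and proposed it as a way to understand deep learning.

For a nonlinear model, however, their minimax theorem measures the error by a Bregman-like quantity that can be negative and need not control the actual prediction error. For the actual error, backpropagation is known to be $H^\infty$-optimal locally, and it approximates an infinite-dimensional recursion for the global problem \citep{hsk94,hk95}. These results leave open how large the best global energy gain of a deep network is.

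Statistical theory gives reason to expect that it is small. Networks whose neurons have unit $\ell_1$ norm \citep{bm02} can be learned from i.i.d.\ data with a number of samples linear in the depth and independent of the width \citep{grs18}. The online bound of \citet{rst15} for the same networks is much weaker. It loses a factor of order $\log^{3/2}T$ per layer, and is vacuous beyond depth of order $\log T/\log\log T$. But the first statistical bounds were also exponential in the depth, and that turned out to be an artifact of their proofs. One would like to know whether the same is true of the online bound, since a well-chosen mirror map might then make deep networks nearly as robust as linear models.

\subsection{Our Contribution}

We show that no mirror map, and no other algorithm, can do this, and we locate the depth at which robustness is lost. Let $\cE_T$ be the minimax excess of error energy over noise energy in $T$ steps. It is at most $1$ for a linear model in the Euclidean unit ball, and $O(T)$ for any bounded model. For unit-norm ReLU networks of depth $L=K\log T$, we prove that the exponent $a$ in $\cE_T=T^a$ satisfies, up to $o(1)$,
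\[
cK\le a\le CK\log\frac1K\quad\text{for small }K,
\qquad
1-\frac{4}{\log K}\le a\le1-\frac{c}{K\log^2K}\quad\text{for large }K .
\]
The whole transition from exponent $0$ to exponent $1$ thus takes place at logarithmic depth (Theorem~\ref{thm:main}).

Both sides require us to avoid losing a constant factor per layer. For the lower bound we build a layer that preserves every prediction problem posed by the layers below it, at full amplitude, and adds a new one for each. For the upper bound we show that once the input of a neuron is confined to an interval $1+\theta$ times wider than the current accuracy, the nonlinearity costs only a factor $1+O(\theta^2)$.

Section~\ref{sec:warm} presents the construction in the Euclidean setting of SGD. Section~\ref{sec:main} states the threshold theorem. Section~\ref{sec:impl} draws the consequences for implicit regularization and for the choice of a potential, and Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendix.

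\section{Preliminaries}

Data arrive as $y_i=f(x_i,w)+v_i$ for $i=1,\dots,T$, with arbitrary inputs $x_i$ and arbitrary noise $v_i$. An \emph{estimator} computes a prediction $\hat y_i$ from $x_1,y_1,\dots,x_{i-1},y_{i-1}$ and $x_i$. Like SGD, it does not see future inputs. Unlike SGD, it may use unlimited memory and computation, and it need not maintain a weight vector. Its prediction error is $e_{p,i}=f(x_i,w)-\hat y_i$. With initialization $w_0=0$ and step size $\eta$, the $H^\infty$ problem is
\begin{equation}\label{eq:hinf}
\inf_{\{\hat y_i\}}\ \sup_{w,\{x_i\},\{v_i\}}\ \frac{\eta\sum_{i=1}^Te_{p,i}^2}{\|w\|^2+\eta\sum_{i=1}^Tv_i^2}.
\end{equation}
To treat different norms together, we let $f$ range over a class $\cF$, the unit ball of the model, and define
\begin{equation}\label{eq:E}
\cE_T(\cF)=\inf_{\{\hat y_i\}}\ \sup_{f\in\cF,\{x_i\},\{v_i\}}\ \sum_{i=1}^T\big(e_{p,i}^2-v_i^2\big).
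\end{equation}
An estimator can attain the value $1$ in \eqref{eq:hinf} only if $\eta\le1/\cE_T$. Rescaling the labels gives $\cE_T(R\cF)=R^2\cE_T(\cF)$.

We write $\sigma(z)=\max\{z,0\}$, $\log$ for the binary logarithm, and $c,C$ for positive absolute constants. With independent uniform signs $\epsilon_i$, the Rademacher complexity of $\cF$ is
\[
R_n(\cF)=\sup_{x_1,\dots,x_n}\E\sup_{f\in\cF}\frac1n\sum_{i=1}^n\epsilon_if(x_i).
\]

We consider two classes of networks with $L\ge1$ hidden layers. The first is the standard class of \emph{$\ell_1$ networks} on $[-1,1]^d$, $d\ge2$, in which all layers are unknown and the widths are arbitrary:
\[
\cN_{0,d}=\{x\mapsto a^\top x:\|a\|_1\le1\},\qquad
\cN_{\ell,d}=\Big\{\sum_ja_j\,\sigma(g_j):\ g_j\in\cN_{\ell-1,d},\ \sum_j|a_j|\le1\Big\}.
\]

The second is a \emph{tree network} with $m=4^L$ unknown weights, all in the first layer and measured in the Euclidean norm. Let $h_0(x,b)=1+xb$ for $x\in[-1,1]$ and $b\in\R$. At depth $\ell$, the weights are $b=(b^1,\dots,b^4)$ and the input is $x=(x^1,\dots,x^4,\tau)$, where $\tau\in[0,1]$. Writing $z_j=h_{\ell-1}(x^j,b^j)$, set
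\begin{equation}\label{eq:tree}
h_\ell(x,b)=\frac12\,\sigma\Big(\frac{z_1+z_2}2-\tau\Big)+\frac12\,\sigma\Big(\frac{z_3+z_4}2-\tau\Big).
\end{equation}
The model is $f_L(x,w)=h_L(x,\sqrt m\,w)$, and its unit ball is $\cT_L=\{f_L(\cdot,w):\|w\|\le1\}$. The following lemma, proved in Appendix~\ref{app:basic}, lets us prove lower bounds for $\cT_L$ and upper bounds for $\cN_{L,d}$.

\begin{lemma}\label{lem:embed}
If $d\ge2\cdot4^L$, then $\cE_T(\cT_L)\le(L+2)^2\,\cE_T(\cN_{L,d})$.
\end{lemma}

\section{Warm-up: How a ReLU Layer Multiplies Uncertainty}\label{sec:warm}

\subsection{Comparison with the Linear Model}

For $f(x,w)=x^\top w$ with $\|x\|\le1$, SGD with $\eta=1$ satisfies
\begin{equation}\label{eq:linear}
\|w-w_T\|^2+\sum_{i=1}^Te_{p,i}^2\le\|w\|^2+\sum_{i=1}^Tv_i^2
\end{equation}
\citep[Lemma~2]{ah19}. In the absence of noise, a unit of uncertainty about the weights pays for at most a unit of error energy. The tree network shares the properties of the linear model that one might expect to be responsible for this.

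\begin{proposition}\label{prop:tame}
For every $L$ and every input $x$, the function $f_L(x,\cdot)$ is convex and $1$-Lipschitz in the Euclidean norm. The functions in $\cT_L$ are bounded by $2$, and $R_n(\cT_L)\le1/\sqrt n$ for all $n$.
\end{proposition}

The proof is in Appendix~\ref{app:basic}. In particular, every linearization of the tree network satisfies \eqref{eq:linear}.

The network itself does not, even for $L=1$. Take $b=(u,u',u,u')$ with unknown signs $u,u'$, so that $\|w\|=1$. The input $(1,1,-1,-1)$ with $\tau=1$ has label $\frac14(1+uu')$. This forces a squared error of $\frac1{16}$ and reveals only the product $uu'$. The input $(1,uu',1,uu')$ with $\tau=0$ then has label $1+u$, which forces a further squared error of $1$. The first label has cost the adversary nothing.

\subsection{The Splitting Lemma}

The example can be repeated in every layer. A \emph{game} at depth $\ell$ with \emph{gaps} $g_1,\dots,g_n\in(0,1]$ consists of weights $b(u)\in\{\pm1\}^{4^\ell}$ and inputs $x_i(u_{<i},s)$ such that
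\begin{equation}\label{eq:game}
h_\ell\big(x_i(u_{<i},s),\,b(u)\big)=g_i\,(1+s\,u_i)
\qquad\text{for all }u\in\{\pm1\}^n,\ s\in\{\pm1\},\ i\le n .
\end{equation}
Here $u_{<i}=(u_1,\dots,u_{i-1})$. In words, anyone who knows the first $i-1$ bits can make the network output the next one, with either sign.

\begin{lemma}\label{lem:split}
From a game at depth $\ell-1$ one obtains a game at depth $\ell$ whose gaps are given by
\[
\boxed{\ (g_1,\dots,g_n)\ \longmapsto\ \Big(\frac{g_1}4,\ g_1,\ \dots,\ \frac{g_n}4,\ g_n\Big).\ }
\]
\end{lemma}

\begin{proof}
For $U\in\{\pm1\}^{2n}$, put $u_i=U_{2i}$ and $u_i'=U_{2i-1}U_{2i}$, and use the weights $(b(u),b(u'),b(u),b(u'))$. The bits $U_1,\dots,U_{2i-2}$ determine $u_{<i}$ and $u'_{<i}$. At steps $2i-1$ and $2i$ we can therefore use the four inputs $x_i(u_{<i},s_1)$, $x_i(u'_{<i},s_2)$, $x_i(u_{<i},s_3)$, $x_i(u'_{<i},s_4)$, for any signs $s_1,\dots,s_4$. They give
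\[
z_1=g_i(1+s_1u_i),\quad z_2=g_i(1+s_2u_i'),\quad z_3=g_i(1+s_3u_i),\quad z_4=g_i(1+s_4u_i').
\]
At step $2i-1$, take the signs $(1,s,-1,-s)$ and $\tau=g_i$. The arguments of $\sigma$ in \eqref{eq:tree} are $\pm g_i(u_i+su_i')/2$, so the output is
\[
\frac{g_i}4\,|u_i+su_i'|=\frac{g_i}4\,(1+su_iu_i')=\frac{g_i}4\,(1+sU_{2i-1}).
\]
At step $2i$ the bit $U_{2i-1}$ is available. Take the signs $(s,sU_{2i-1},s,sU_{2i-1})$ and $\tau=0$. All four $z_j$ then equal $g_i(1+sU_{2i})\ge0$, and so does the output.
\end{proof}

\subsection{Exponential Growth of the Error Energy}

At depth $0$, the choice $b(u)=u$, $x_1(s)=s$ is a game with the single gap $1$. By Lemma~\ref{lem:split}, at depth $L$ there is a game with $2^L$ steps, of which $\binom Lr$ have gap $4^{-r}$. Any subset of these steps can be used against an estimator.

\begin{lemma}\label{lem:energy}
Let $S$ be a set of at most $T$ steps of this game. For every estimator, possibly randomized, there are a unit vector $w$ and an input sequence such that, with no noise, $\E\sum_{i\le T}e_{p,i}^2\ge\sum_{i\in S}g_i^2$.
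\end{lemma}

\begin{proof}
Set $u_i=1$ for $i\notin S$, draw the other bits independently and uniformly, and let $w=b(u)/\sqrt m$. Present the inputs $x_i(u_{<i},1)$, $i\in S$, in increasing order of $i$, followed by arbitrary inputs if $|S|<T$. When the estimator predicts the label $g_i(1+u_i)$, all it has seen is a function of $u_{<i}$. Its expected squared error is thus at least $g_i^2$. Some value of $u$ attains at least the average.
\end{proof}

Using all the steps gives error energy $\sum_r\binom Lr16^{-r}=(17/16)^L$, in place of the $1$ allowed by \eqref{eq:linear}.

\begin{remark}
The map $(u,u')\mapsto(uu',u)$ is the recursion of \citet{plotkin60}, and the bits are revealed in the successive cancellation order of \citet{arikan09}. Keeping the steps with gap at least $4^{-r}$ amounts to storing a Reed--Muller codeword of order $r$ in the weights. The network decodes it, and it loses amplitude only in the at most $r$ layers where the input asks for a parity.
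\end{remark}

\section{Main Result: A Threshold at Logarithmic Depth}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $L$ and $d$ depend on $T$, with $d\ge2\cdot4^L$ and $\log d=T^{o(1)}$, and let $\cF$ be either $\cT_L$ or $\cN_{L,d}$. As $T\to\infty$,
\begin{align*}
\cE_T(\cF)\le T^{o(1)}\quad&\text{if and only if}\quad L/\log T\to0,\\
\cE_T(\cF)\ge T^{1-o(1)}\quad&\text{if and only if}\quad L/\log T\to\infty .
\end{align*}
\end{theorem}

The theorem follows from two non-asymptotic bounds. The first uses the fact that when $L$ is large compared with $\log T$, there are $T$ steps of the game that ask for a parity in only a few layers.

\begin{theorem}\label{thm:lower}
Let $T\ge4$. Each of the following is a lower bound on $\cE_T(\cT_L)$:
\begin{enumerate}
\item[(a)] $(17/16)^{\min\{L,\lfloor\log T\rfloor\}}$;
\item[(b)] $\frac1{16}\,T^{1-4/\log K}$, if $L\ge K\log T$ and $K\ge4$;
\item[(c)] $T/16$, if $L\ge T$.
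\end{enumerate}
The bounds hold with no noise and for randomized estimators. Multiplied by $\eta$, they are also lower bounds on the value of \eqref{eq:hinf} for the model $f_L$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:energy}. For (a), let $\ell=\min\{L,\lfloor\log T\rfloor\}$ and select $\binom\ell r$ steps of gap $4^{-r}$ for each $r\le\ell$. This uses $2^\ell\le T$ steps. For (b), let $r=\lceil\log T/\log K\rceil$. Then $r\le\frac12\log T+1\le\log T$, so $\binom Lr\ge(L/r)^r\ge K^r\ge T$. Selecting $T$ steps of gap $4^{-r}$ gives energy $16^{-r}T\ge\frac1{16}T^{1-4/\log K}$. For (c), take $r=1$. The last claim holds because $\|w\|=1$ and $v_i=0$.
\end{proof}

For fixed $K$, the network in (b) with $L=\lceil K\log T\rceil$ has $O(T^{2K})$ weights. The failure thus occurs at polynomial size, in the highly over-parameterized regime. Smoothing does not help. Replacing $\sigma$ by $\epsilon\ln(1+\exp(z/\epsilon))$ changes the output by at most $L\epsilon$, which can be treated as noise and tends to zero with $\epsilon$.

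The second bound shows that a polynomial saving over $T$ survives at every fixed multiple of $\log T$, for all widths.

\begin{theorem}\label{thm:upper}
Let $T\ge4$ and $L\le K\log T$. Then
\[
\cE_T(\cN_{L,d})\le C\log d\,\log T\cdot
\begin{cases}
T^{\,CK\log(1/K)}&\text{if }K\le1/4,\\[3pt]
K^2\,T^{\,1-c/(K\log^2K)}&\text{if }K\ge2.
\end{cases}
\]
The same holds if $\sigma$ is replaced by any $1$-Lipschitz function with $\sigma(0)=0$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The first case needs only a chaining argument that loses a large factor per layer. Any fixed factor per layer would be fatal in the second case, where we argue as follows. Suppose that the input $z$ of a neuron can be tracked online with accuracy $\lambda$, and that $z$ is known to lie in an interval of radius $\rho$. On this interval the activation is within $\rho(1-s^2)/2$ of an affine function of slope $s$. Passing the tracker through this affine function gives accuracy
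\begin{equation}\label{eq:key}
\boxed{\ \lambda|s|+\frac\rho2(1-s^2)\ \le\ \lambda+\frac{(\rho-\lambda)^2}{2\rho}.\ }
\end{equation}
The loss is of second order in $\rho-\lambda$. If we aim only for accuracy of order $T^{-\beta}$, then intervals with $\rho/\lambda=1+O(\beta\log(1/\beta))$ can be guessed at negligible cost. Each layer then costs a factor $1+O(\beta^2\log^2(1/\beta))$. For small $\beta$, the product of $K\log T$ such factors is much smaller than $T^\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses imply $L=T^{o(1)}$. By Lemma~\ref{lem:embed}, Theorems~\ref{thm:lower} and~\ref{thm:upper} apply to both classes, up to factors $T^{o(1)}$. Let $K_T=L/\log T$. If $K_T\to0$, the first case of Theorem~\ref{thm:upper} gives $T^{o(1)}$. If not, $K_T$ is bounded away from zero along a subsequence, on which Theorem~\ref{thm:lower}(a) gives a fixed positive power of $T$. If $K_T\to\infty$, Theorem~\ref{thm:lower}(b) gives $T^{1-o(1)}$. If not, $K_T$ is bounded along a subsequence, on which the second case of Theorem~\ref{thm:upper} gives a fixed exponent below $1$.
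\end{proof}

We now compare these results with earlier ones. Online and statistical learning are separated in general by threshold functions \citep{littlestone88}, and in Banach space theory by the nonreflexive spaces of type~2 of \citet{james78}. Theorem~\ref{thm:lower} finds such a separation among norm-bounded networks of polynomial size. \citet{dmm25} prove online lower bounds for classification networks in terms of a margin. The closest result we know is that of \citet{damm26}, who use an adversary that merges blocks of coordinates to prove a lower bound $\Omega_L(k^L\log(d/k^L))$ for realizable regression at fixed depth $L$ and width $k$. Their layers have unit Euclidean rows and can amplify signals by $\sqrt k$. The hidden layers here are nonexpansive, and the lower bound is a power of $T$. As for upper bounds, \citet{bdr21} remove the logarithms from the contraction inequality of \citet{rst15} under growth conditions on the class. A constant factor remains, and the second case of Theorem~\ref{thm:upper} requires that it be close to $1$.

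\section{Implicit Regularization without Minimax Robustness}\label{sec:impl}

\subsection{The Closest Interpolating Solution Still Generalizes}

\citet{ah19} and \citet{alh19} argue that, in highly over-parameterized models, SGD approximately finds the interpolating solution closest to its initialization. On i.i.d.\ inputs, this solution is not affected by the lower bound.

\begin{proposition}\label{prop:iid}
Let $T\ge4$, let the inputs be i.i.d.\ from any distribution, and let $y_i=f_L(x_i,w)$ with $\|w\|\le1$. Predict $y_i$ using a weight vector of least norm that interpolates the first $i-1$ points. Then, for every depth $L$,
\[
\E\sum_{i=1}^Te_{p,i}^2\le C\log^4T .
\]
For a target in $\cN_{L,d}$, predicting with any interpolating member of $\cN_{L,d}$ gives at most $C(L+\log d)\log^4T$.
\end{proposition}

This follows from Proposition~\ref{prop:tame} and known statistical bounds (Appendix~\ref{app:impl}). On one and the same model, the regularized solution has polylogarithmic error energy on random inputs, while every algorithm has error energy $T^{1-\epsilon}$ on some input sequence. Its statistical rate therefore cannot be derived from a worst-case bound on the error energy, for SGD or for any other algorithm.

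\subsection{No Potential and No Prior Restores the Guarantee}

One might try to recover the linear theory by lifting the network to a linear model, as kernel and mean-field descriptions do, and designing a potential for the lifted model. Let $D_\psi$ denote the Bregman divergence of $\psi$.

\begin{corollary}\label{cor:mirror}
Suppose that $f_L(x,w)=\varphi(x)^\top\omega_w$ for all $x$ and all $w\in\{\pm m^{-1/2}\}^m$, where $\varphi$ is a feature map of any finite dimension. Let $\psi$ be a differentiable, strictly convex potential for which the SMD updates are defined, and suppose that $\psi(\omega)-\frac\eta2(\varphi(x)^\top\omega)^2$ is convex for every $x$. Then, for every initialization $\omega_0$,
\[
\max_wD_\psi(\omega_w,\omega_0)\ge\frac\eta2\Big(\frac{17}{16}\Big)^L .
\]
\end{corollary}

\begin{proof}
Under these hypotheses, SMD with the square loss on noiseless data satisfies $\frac\eta2\sum_ie_{p,i}^2\le D_\psi(\omega_w,\omega_0)$ \citep[Theorem~6]{ah19}. Apply Lemma~\ref{lem:energy} with all $2^L$ steps. The targets in its proof lie in $\{\pm m^{-1/2}\}^m$.
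\end{proof}

The same game rules out short randomized descriptions of the network that are accurate at every input.

\begin{corollary}\label{cor:prior}
Let $r\le L$, and let $\pi$ be a probability distribution on functions with values in $[-2,2]$. Suppose that for each $f\in\cT_L$ there is a distribution $Q_f$ on such functions whose mean is within $4^{-r}/2$ of $f$ at every input. Then
\[
\sup_f\mathrm{KL}(Q_f\,\|\,\pi)\ge\frac{16^{-r}}{32}\binom Lr .
\]
\end{corollary}

The proof is in Appendix~\ref{app:impl}. With $r=\lceil\log L\rceil$, accuracy of order $L^{-2}$ requires $L^{\Omega(\log L)}$ bits, although polynomially many i.i.d.\ samples suffice to reach this accuracy in root mean square.

\section{Concluding Remarks}\label{sec:concl}

For the norm-bounded networks considered here, the energy guarantee of SGD on linear models has a counterpart, up to a factor $T^{o(1)}$, exactly when the depth is $o(\log T)$. Above logarithmic depth no polynomial improvement on the trivial guarantee is possible. This is consistent with the nonlinear minimax theorem of \citet{ah19}, which concerns a different error measure. It shows that their measure cannot be replaced by the prediction error.

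Two questions remain. As $K=L/\log T$ grows, the distance of the exponent from $1$ lies between $c/(K\log^2K)$ and $4/\log K$, and we have not determined its order. Also, the estimator of Theorem~\ref{thm:upper} is not computationally efficient, and we make no claim that SGD or SMD on the weights attains its guarantee.

\newpage
\begin{center}{\LARGE Supplementary Material}\end{center}
\appendix

\section{Proofs of Lemma~\ref{lem:embed} and Proposition~\ref{prop:tame}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
The tree network has $(4^{L+1}-1)/3$ input coordinates. After appending a coordinate equal to $1$ and padding with zeros, its inputs form a subset of $[-1,1]^d$. We restrict all functions to this subset. Each coordinate $\tau$ is nonnegative, so it passes unchanged through $\sigma$ and belongs to $\cN_{\ell,d}$ for every $\ell$. The classes $\cN_{\ell,d}$ are convex and symmetric, and $\sigma$ is positively homogeneous. Induction on \eqref{eq:tree} therefore gives
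\[
h_\ell(\cdot,b)\in\big(\ell+1+4^{-\ell}\|b\|_1\big)\,\cN_{\ell,d}.
\]
For $b=\sqrt m\,w$ we have $\|b\|_1/m\le\|w\|$. Hence $\cT_L\subseteq(L+2)\cN_{L,d}$, and the claim follows by scaling.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tame}]
Convexity follows by induction, because $\sigma$ is convex and nondecreasing. The right side of \eqref{eq:tree} is $\frac14$-Lipschitz in each $z_j$, so
\[
|h_L(x,b)-h_L(x,b')|\le\|b-b'\|_1/m\le\|b-b'\|/\sqrt m .
\]
This is the Lipschitz bound. Since $f_L(x,0)\in[0,1]$, it also gives the bound $2$.

For the Rademacher complexity we use the contraction principle in the following form \citep{mz03}: for $1$-Lipschitz functions $\phi_i$ and arbitrary functions $a_i$ and $P$,
\begin{equation}\label{eq:contr}
\E\sup_b\Big[\sum_i\epsilon_i\phi_i(a_i(b))-P(b)\Big]\le\E\sup_b\Big[\sum_i\epsilon_ia_i(b)-P(b)\Big].
\end{equation}
Let $P_\ell(b)=\frac{\sqrt n}2\,4^{-\ell}\|b\|^2$ and
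\[
G_\ell=\sup_{x_1,\dots,x_n}\E\sup_b\Big[\sum_i\epsilon_ih_\ell(x_i,b)-P_\ell(b)\Big].
\]
We have $P_\ell(b)=\frac14\sum_jP_{\ell-1}(b^j)$. The supremum over $b$ thus splits into one over $(b^1,b^2)$ and one over $(b^3,b^4)$. Apply \eqref{eq:contr} to each, with $\phi_i(z)=\sigma(z-\tau_i)$, and split once more. This gives $G_\ell\le G_{\ell-1}$. Also $G_0=\sup_x\E(\sum_i\epsilon_ix_i)^2/(2\sqrt n)\le\sqrt n/2$. On the unit ball $P_L(\sqrt m\,w)\le\sqrt n/2$, so $nR_n(\cT_L)\le G_L+\sqrt n/2\le\sqrt n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In this appendix $\sigma$ is any $1$-Lipschitz function with $\sigma(0)=0$, and all classes consist of functions with values in $[-1,1]$. Fix $\beta\in(0,\frac12)$ and $\theta\in(0,1]$, and put $\delta=\frac12-\beta$.

\subsection{Trackers}

A \emph{tracker} is a deterministic rule that computes $p_i\in\R$ from $x_1,e_1,\dots,x_{i-1},e_{i-1}$ and $x_i$, where the \emph{feedback} values $e_j\in[-1,1]$ are arbitrary. We call $\cF$ \emph{$A$-trackable} if, for every horizon $n\ge1$, some tracker satisfies
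\begin{equation}\label{eq:track}
\sum_{i=1}^ne_i\big(f(x_i)-p_i\big)\le An^{-\beta}\Big(\sum_{i=1}^n|e_i|+\theta n\Big)
\end{equation}
for all $f\in\cF$, all inputs and all feedback. Padding with zero feedback shows that the bound also holds for runs shorter than $n$. Since \eqref{eq:track} is affine in $f$, it passes from a class to its convex hull.

We need three tools. The first is the usual bound for exponential weights.

\begin{lemma}\label{lem:agg}
Given $M\ge2$ trackers with outputs $a_i^\nu\in[-R,R]$, there is a tracker such that, for every $\nu$,
\[
\sum_{i=1}^ne_i(a_i^\nu-p_i)\le\kappa\Big(\sum_{i=1}^n|e_i|+\theta n\Big),
\qquad\text{where }\kappa=R\sqrt{\frac{\ln M}{2\theta n}} .
\]
\end{lemma}

\begin{proof}
Let $\mu=2\kappa/R^2$, and let $p_i$ be the mean of the $a_i^\nu$ under weights proportional to $\exp(\mu\sum_{j<i}e_ja_j^\nu)$. By Hoeffding's lemma, the logarithm of the total weight grows by at most $\mu e_ip_i+\mu^2R^2e_i^2/2$ in step $i$. The left side is therefore at most $\ln M/\mu+\frac12\mu R^2\sum_ie_i^2=\kappa\theta n+\kappa\sum_ie_i^2$, and $e_i^2\le|e_i|$.
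\end{proof}

The second builds a sequential cover by guessing where a tracker needs to be corrected. The idea goes back to \citet{bps09}. What matters here is that the radius loses only the factor $1+\theta$.

\begin{lemma}\label{lem:cover}
Let $\cF$ be $A$-trackable and $1\le k\le n$. There is a family of at most $(11n/k)^k$ rules $q$, each computing $q_i$ from $x_1,\dots,x_i$, with the following property. For every $f\in\cF$ and all $x_1,\dots,x_n$, some rule satisfies $|f(x_i)-q_i|\le(1+\theta)Ak^{-\beta}$ for all $i\le n$.
\end{lemma}

\begin{proof}
Let $\rho=(1+\theta)Ak^{-\beta}$, and take the tracker for horizon $k$. Keep a history, initially empty. At time $i$, evaluate the tracker on this history and the input $x_i$, obtaining $p$. If $|f(x_i)-p|>\rho$, append the correction $(x_i,\operatorname{sign}(f(x_i)-p))$ to the history and evaluate again. Otherwise set $q_i=p$ and go to time $i+1$.

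A total of $k$ corrections would make the left side of \eqref{eq:track}, at horizon $k$, larger than $k\rho$, which is its right side. So there are fewer than $k$ corrections. Given the number of corrections at each time and their signs, the procedure can be run without knowing $f$. There are at most $\binom{n+k}k2^k\le(11n/k)^k$ such descriptions, and each defines a rule.
\end{proof}

The third is a secant approximation. For the ReLU, relaxations of this kind are used in network verification \citep{wk18}.

\begin{lemma}\label{lem:secant}
Let $\phi$ be $1$-Lipschitz on an interval of length $2\rho$, and let $s\in[-1,1]$ be the slope of its secant. There is an affine function of slope $s$ within $\rho(1-s^2)/2$ of $\phi$ on the whole interval.
\end{lemma}

\begin{proof}
The function $\chi(z)=\phi(z)-sz$ takes equal values at the endpoints. Its total ascent and total descent thus have a common value $D$, and $\max\chi-\min\chi\le D$. If $t$ is the measure of $\{\chi'>0\}$, then $D\le(1-s)t$ and $D\le(1+s)(2\rho-t)$. Averaging these with weights $(1+s)/2$ and $(1-s)/2$ gives $D\le\rho(1-s^2)$. Hence $\chi$ is within $\rho(1-s^2)/2$ of a constant.
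\end{proof}

\subsection{The Cost of One Layer}

\begin{lemma}\label{lem:layer}
Let $\alpha\in(0,1]$ and $A\ge\alpha^{-\beta}$. If $\cN_{\ell,d}$ is $A$-trackable, then $\cN_{\ell+1,d}$ is $\Lambda A$-trackable, where
\[
\Lambda=1+\frac12\Big((1+\theta)(2/\alpha)^\beta-1\Big)^2+80\,\theta^{-1/2}\delta^{-3/2}\alpha^{\delta/2}.
\]
\end{lemma}

\begin{proof}
By convexity, it suffices to construct one tracker for all functions $\phi\circ f$ with $\phi\in\{\sigma,-\sigma\}$ and $f\in\cN_{\ell,d}$. Fix $n$, and write
\[
\lambda=An^{-\beta},\qquad z_i=f(x_i),\qquad \Sigma=\sum_i|e_i|+\theta n .
\]
If $\alpha n<1$, then $\lambda\ge1$ and $p_i=0$ works. Otherwise choose $J\ge0$ with $2^J\le\alpha n<2^{J+1}$. For $0\le j\le J$, put
\[
t_j=2^j/n,\qquad\rho_j=(1+\theta)A2^{-j\beta}=(1+\theta)\lambda t_j^{-\beta}.
\]
For $j\ge1$, let $\mathcal Q_j$ be the family of Lemma~\ref{lem:cover} with $k=2^j$. Let $\mathcal Q_0$ contain only the zero rule, noting that $\rho_0\ge1$. For every $f$ and every input sequence there are then rules $q^j\in\mathcal Q_j$, which we call \emph{correct}, with $|z_i-q_i^j|\le\rho_j$ for all $i$. We track separately the terms of
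\begin{equation}\label{eq:chain}
\phi(z_i)=\sum_{j=1}^J\big[\phi(q_i^j)-\phi(q_i^{j-1})\big]+\big[\phi(z_i)-\phi(q_i^J)\big],
\end{equation}
giving the same feedback $e_i$ to each, and output the sum of the predictions.

\emph{The terms $j=1,\dots,J$.} For each $\phi\in\{\pm\sigma\}$ and each pair of rules in $\mathcal Q_j\times\mathcal Q_{j-1}$, form the tracker that outputs $\phi(q_i^j)-\phi(q_i^{j-1})$, clipped to $[-3\rho_j,3\rho_j]$. For correct rules the clipping has no effect, because $\rho_{j-1}\le2\rho_j$. The number $M$ of these trackers satisfies $\ln M\le3nt_j\ln(11/t_j)$. Combining them by Lemma~\ref{lem:agg}, the $j$-th term contributes at most $\kappa_j\Sigma$ to the left side of \eqref{eq:track}, where for $0\le j\le J$ we define
\[
\kappa_j=3\rho_j\sqrt{\frac{3t_j\ln(11/t_j)}{2\theta}} .
\]

\emph{The last term.} Let $\rho=\rho_J$. For each $\phi\in\{\pm\sigma\}$ and $q\in\mathcal Q_J$ we form a tracker as follows. Let $I_i=[q_i-\rho,q_i+\rho]$, and let $\bar\phi_i$ be the affine approximation of $\phi$ on $I_i$ from Lemma~\ref{lem:secant}, with slope $s_i$. Run a private copy of the horizon-$n$ tracker for $\cN_{\ell,d}$ on the same inputs. Let $p_i'$ be its output and $\tilde p_i$ the nearest point of $I_i$. Output
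\[
a_i=\bar\phi_i(\tilde p_i)-\phi(q_i),\qquad\text{so that }|a_i|\le3\rho/2 .
\]
Give the private copy the feedback $e_i'=0$ if $s_ie_i(p_i'-\tilde p_i)>0$, and $e_i'=s_ie_i$ otherwise. (This is a variant of the constraint reduction of \citealp{co18}.) For every $z\in I_i$,
\begin{equation}\label{eq:proj}
s_ie_i(z-\tilde p_i)\le e_i'(z-p_i').
\end{equation}
Indeed, in the first case $(z-\tilde p_i)(p_i'-\tilde p_i)\le0$, so the left side is at most $0$. In the second case, the left side minus the right side is $s_ie_i(p_i'-\tilde p_i)\le0$.

If $q$ is correct, then $z_i\in I_i$ for all $i$. Lemma~\ref{lem:secant}, \eqref{eq:proj} and \eqref{eq:track} give
\begin{align*}
\sum_ie_i\big(\phi(z_i)-\phi(q_i)-a_i\big)
&\le\sum_i|e_i|\,\frac\rho2(1-s_i^2)+\sum_is_ie_i(z_i-\tilde p_i)\\
&\le\sum_i|e_i|\Big(\frac\rho2(1-s_i^2)+\lambda|s_i|\Big)+\lambda\theta n
\ \le\ \Big(\lambda+\frac{(\rho-\lambda)^2}{2\rho}\Big)\Sigma .
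\end{align*}
The last step is \eqref{eq:key}, which holds because its left side, as a function of $|s|$, is maximized at $\lambda/\rho$. Combining these $2|\mathcal Q_J|$ trackers by Lemma~\ref{lem:agg} adds at most $\kappa_J\Sigma$.

\emph{The total.} The sum $p_i$ of all the predictions satisfies
\[
\sum_ie_i\big(\phi(z_i)-p_i\big)\le\Big(\lambda+\frac{(\rho-\lambda)^2}{2\rho}+\kappa_J+\sum_{j=1}^J\kappa_j\Big)\Sigma .
\]
Since $\alpha/2<t_J\le1$, we have $1\le\rho/\lambda\le(1+\theta)(2/\alpha)^\beta$. This accounts for the second term of $\Lambda$. Next, $\ln y\le y^\delta/\delta$ and $\delta<\frac12$ give
\[
\kappa_j\le6\sqrt{3/2}\cdot11^{1/4}\,\lambda(\theta\delta)^{-1/2}t_j^{\delta/2}\le16\,\lambda(\theta\delta)^{-1/2}t_j^{\delta/2}.
\]
Finally, $t_j\le\alpha2^{j-J}$ and $1-2^{-\delta/2}\ge\delta/4$, so
\[
\kappa_J+\sum_{j=1}^J\kappa_j\le16\,\lambda(\theta\delta)^{-1/2}\alpha^{\delta/2}\Big(1+\frac4\delta\Big)\le80\,\lambda\,\theta^{-1/2}\delta^{-3/2}\alpha^{\delta/2}.\qedhere
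\]
\end{proof}

\subsection{From Trackers to Error Energy}

The next lemma uses the standard passage from a martingale inequality to an online algorithm; see \citet{frs18}. We give the argument in full.

\begin{lemma}\label{lem:convert}
If $\cF$ is $A$-trackable with $A\ge1$, then $\cE_T(\cF)\le CA^2T^{1-2\beta}\log T$ for all $T\ge4$.
\end{lemma}

\begin{proof}
All martingale difference sequences below take finitely many values, and the inputs $x_i$ are predictable.

\emph{Step 1.} Let $\xi_1,\dots,\xi_T$ be martingale differences with $|\xi_i|\le1$. We claim that, for every $n\ge1$,
\begin{equation}\label{eq:mart}
\E\sup_f\sum_i\xi_if(x_i)\le An^{-\beta}\Big(2\,\E\sum_i|\xi_i|+n\Big).
\end{equation}
Using independent coins, let $\tilde\xi_i=\operatorname{sign}\xi_i$ with probability $|\xi_i|$, and $\tilde\xi_i=0$ otherwise. Run the horizon-$n$ tracker with feedback $\tilde\xi_i$, record only the steps with $\tilde\xi_i\ne0$ in its history, and restart it after every $n$ recorded steps. If $N=\sum_i|\tilde\xi_i|$, there are at most $N/n+1$ runs, so
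\[
\sup_f\sum_i\tilde\xi_i\big(f(x_i)-p_i\big)\le An^{-\beta}(2N+n).
\]
Since $p_i$ is determined before step $i$, we have $\E\tilde\xi_ip_i=0$. Taking expectations and applying Jensen's inequality to the coins proves \eqref{eq:mart}.

\emph{Step 2.} Let $e_1,\dots,e_T$ be martingale differences of any size. Put $J=\lceil\log T\rceil$ and $\lambda_j=A2^{-j\beta}$. Write $e_i=\sum_{j=0}^{J+1}e_i^j$, where $e_i^j$ equals $e_i$ on the following event and vanishes off it:
\[
|e_i|>8\lambda_0\ \ (j=0),\qquad
8\lambda_j<|e_i|\le8\lambda_{j-1}\ \ (1\le j\le J),\qquad
|e_i|\le8\lambda_J\ \ (j=J+1).
\]
Let $\bar e_i^j$ be $e_i^j$ minus its conditional mean given the past, so that still $e_i=\sum_j\bar e_i^j$. Set $S_j=\E\sup_f\sum_i\bar e_i^jf(x_i)$.

Since $|f|\le1$ and $\lambda_0\ge1$, we have $S_0\le2\,\E\sum_i|e_i^0|\le\frac12\E\sum_i(e_i^0)^2$. For $1\le j\le J$ we have $|\bar e_i^j|\le32\lambda_j$. Applying \eqref{eq:mart} to $\bar e_i^j/(32\lambda_j)$ with $n=2^j$ gives
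\[
S_j\le4\lambda_j\,\E\sum_i|e_i^j|+32\lambda_j^22^j\le\frac12\E\sum_i(e_i^j)^2+32\lambda_j^22^j .
\]
The same argument with $\lambda_J$ and $n=2^J$ gives $S_{J+1}\le32\lambda_J^2T+32\lambda_J^22^J\le64\lambda_J^22^J$. As $\lambda_j^22^j\le2A^2T^{1-2\beta}$ for all $j\le J$, summing yields
\begin{equation}\label{eq:B}
\E\sup_f\sum_{i=1}^T\big(2e_if(x_i)-e_i^2\big)\le B:=128(J+2)A^2T^{1-2\beta}.
\end{equation}

\emph{Step 3.} For a history $H=(x_1,e_1,\dots,x_t,e_t)$ with $t\le T$ and $e_i\in\R$, let $V(H)$ be the supremum of the left side of \eqref{eq:B} over all martingale continuations of $H$. It is finite, because each summand is at most $1$ and the zero continuation is allowed. By \eqref{eq:B}, $V(\emptyset)\le B$.

Fix $t<T$ and an input $x$, and let $G(e)=V(H,x,e)$. Concatenating continuations shows that $\E G(e)\le V(H)$ for every finitely valued $e$ of mean zero. In particular $G(0)\le V(H)$, and two-point distributions give
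\[
\frac{G(a)-V(H)}a\le\frac{V(H)-G(-a')}{a'}\qquad\text{for all }a,a'>0 .
\]
Choose $2\hat y$ between the supremum of the left side and the infimum of the right side. Then $G(e)\le V(H)+2\hat ye$ for all $e\in\R$. The estimator predicts this $\hat y$ and appends $(x,y-\hat y)$ to the history. Telescoping gives, for every $f\in\cF$,
\[
\sum_{i=1}^T\Big(2e_i\big(f(x_i)-\hat y_i\big)-e_i^2\Big)\le B .
\]
For the true $f$ we have $e_i=e_{p,i}+v_i$, so the $i$-th summand is $e_{p,i}^2-v_i^2$.
\end{proof}

\subsection{Choice of the Parameters}

The class $\cN_{0,d}$ is the convex hull of the $2d$ signed coordinates. By Lemma~\ref{lem:agg} and $n^{-1/2}\le n^{-\beta}$, it is $A_0$-trackable with $A_0=2\sqrt{\ln(2d)/\theta}\ge2$. Whenever $\alpha^{-\beta}\le2$, we may apply Lemma~\ref{lem:layer} $L$ times and then Lemma~\ref{lem:convert}, obtaining
\begin{equation}\label{eq:master}
\cE_T(\cN_{L,d})\le C\,\theta^{-1}\log d\,\log T\cdot\Lambda^{2L}\,T^{1-2\beta}.
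\end{equation}

\emph{The case $K\le1/4$.} Take $\theta=\alpha=1$ and $\delta=K$. Then $\Lambda\le82K^{-3/2}$, and
\[
\Lambda^{2L}T^{1-2\beta}\le T^{\,2K\log(82K^{-3/2})+2K}\le T^{\,CK\log(1/K)}.
\]

\emph{The case $K\ge2$.} For $\theta\le\frac12$, take $\alpha=\theta^{20}$ and $\beta=\theta/\ln(2/\alpha)$. Then
\[
\frac\theta{21\ln(1/\theta)}\le\beta\le\frac14,\qquad\delta\ge\frac14,\qquad(2/\alpha)^\beta=\exp(\theta)\le2 .
\]
Since $(1+\theta)\exp(\theta)-1\le4\theta$, the second term of $\Lambda$ is at most $8\theta^2$. The third is at most $640\,\theta^{-1/2}\alpha^{1/8}=640\,\theta^2$. Hence
\[
\Lambda^{2L}\le\exp(1296\,\theta^2K\log T)\le T^{\,1900\,\theta^2K}.
\]
Choose $\theta=c_0/(K\log K)$. If the absolute constant $c_0$ is small enough, then $1900\,\theta K\le1/(21\ln(1/\theta))$ for all $K\ge2$, and so $\Lambda^{2L}\le T^\beta$. Moreover $\beta\ge c/(K\log^2K)$ and $\theta^{-1}\le CK^2$. Substituting into \eqref{eq:master} completes the proof. \qed

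\section{Proofs of Proposition~\ref{prop:iid} and Corollary~\ref{cor:prior}}\label{app:impl}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
Let $\bar R_n$ be defined like $R_n$, with an absolute value around the sum. Both classes contain a function bounded by $1$, and centering at it gives $\bar R_n\le2R_n+n^{-1/2}$.

We use the following case of \citet[Theorem~1]{sst10}. Suppose that the labels and the functions in $\cF$ are bounded by $2$, and that $n\ge2$. With probability at least $1-1/n$ over $n$ i.i.d.\ points, every $f\in\cF$ that interpolates them has mean squared error at most $C(\bar R_n(\cF)^2\log^3n+(\log n)/n)$.

A least-norm interpolating vector exists by continuity. Its norm is at most $\|w\|\le1$, so it defines a member of $\cT_L$. By Proposition~\ref{prop:tame}, $\E e_{p,n+1}^2\le C(\log^3n)/n$ for $n\ge2$, and the first two errors are bounded. Summing over $n<T$ proves the first claim. For the second, use instead $R_n(\cN_{L,d})\le2\sqrt{(L+2+\ln d)/n}$, which is \citet[Theorem~2]{grs18}.
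\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prior}]
Let $S$ be the set of the $n=\binom Lr$ steps with gap $g=4^{-r}$. Choose $u$, the target $f$ and the inputs $x_i$ as in the proof of Lemma~\ref{lem:energy}, and then draw $h$ from $Q_f$. Put $Z=\sum_{i\in S}u_ih(x_i)$. Since $\E\,u_if(x_i)=g$, the approximation hypothesis gives $\E Z\ge ng/2$.

If instead $h$ is drawn from $\pi$ independently of $u$, then $Z$ is a sum of $n$ martingale differences bounded by $2$, so its moment generating function at $\mu$ is at most $\exp(2\mu^2n)$. The divergence of the first joint law from the second is $\E\,\mathrm{KL}(Q_f\|\pi)$. The Donsker--Varadhan inequality therefore gives, for $\mu>0$,
\[
\E\,\mathrm{KL}(Q_f\|\pi)\ge\frac{\mu ng}2-2\mu^2n .
\]
At $\mu=g/8$ the right side equals $ng^2/32$.
\end{proof}

\end{document}
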